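# On compression and fast solution of weighted Vandermonde–Khatri–Rao least squares problems with applications to DMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic mode decomposition (DMD), the amplitudes of $\ell$ modes in $\mathbb C^n$ are fitted to $m$ weighted snapshots by least squares. The coefficient matrix is the Khatri–Rao product of a weighted Vandermonde matrix and the matrix of modes. The solvers of Drmač, Mezić and Mohr for this problem have cost cubic in $\ell$. We show that the cost can instead be governed by a number $\beta\in[1,\ell]$ that measures how crowded the Ritz values are. It is the squared norm of the column-normalized Vandermonde matrix over the time scale on which the weights vary. For every problem of full column rank, a random projection of the modes to $\widetilde O(\beta)$ coordinates preserves the normal equations matrix spectrally, with high probability. For unit weights, order $\beta$ coordinates are necessary in the worst case over the modes, whatever the Ritz values. We deduce a randomized solver that, for $\ell\le\min(m,n)$, uses $\widetilde O(nm+\ell\beta^2)$ operations of exact arithmetic. The condition number and the accuracy enter only through logarithms. The cost is nearly linear in the size of the data when $\beta\le\sqrt n$. Rounding errors are not analyzed.

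**Keywords:** dynamic mode decomposition, Hankel operator, Khatri–Rao product, leverage, preconditioning, structured least squares, Vandermonde matrix.

**AMS subject classifications:** 15A12, 47B35, 65F08, 65F20, 68W20.

## 1. Introduction

Dynamic mode decomposition (DMD) [19] is a standard way of finding coherent structures in data from simulations and experiments. From snapshots $f_0,\dots,f_{m-1}\in\mathbb C^n$ it extracts Ritz pairs $(\lambda_j,z_j)$ of the unknown operator that advances the data. Once $\ell$ pairs have been chosen, for instance by the sparsity promoting method of [12], their amplitudes are found from

$$
\sum_{k=0}^{m-1} w_k^2\,\Big\| f_k-\sum_{j=1}^{\ell} z_j\alpha_j\lambda_j^{k}\Big\|^2\longrightarrow\min_\alpha . \tag{1.1}
$$

The weights $w_k\ge0$ select time intervals or discount old data.

Drmač, Mezić and Mohr [5, Theorem 3.3] solved (1.1) through normal equations whose matrix $C$ is a Hadamard product. For $\ell\le\min(m,n)$, their method spends $O(nm\ell)$ operations on a reduction to $n=\ell$, and then $O(m\ell^2+\ell^3)$ on the reduced problem. They bounded the condition number of the diagonally scaled matrix $C_s$ by those of its two factors [5, Theorem 5.4]. For unit weights they also gave an $O(\ell^3\log m)$ QR factorization.

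Both of their solvers factor a dense matrix of order $\ell$. This may seem unavoidable, because the modes have no structure. We show that it can be avoided unless many Ritz values crowd together on the time scale of the weights.

The relevant parameter $\beta$ is defined in §3. For unit weights it is the largest eigenvalue of the scaled Vandermonde Gram matrix. For example, $\beta=O(p)$ if the Ritz values lie on the unit circle, with at most $p$ in any arc of length $2\pi/m$. No separation between them is needed.

Our main result, Theorem 5.3, applies whenever (1.1) has a unique solution. With high probability, it solves the problem to any prescribed accuracy in

$$
\widetilde O\big((n+\beta)(m+\ell)+\ell\beta^2\big)
$$

operations of exact arithmetic. Here $\widetilde O$ hides powers of logarithms of the dimensions, of $\kappa_2(C_s)$, and of the reciprocals of the tolerance and the failure probability. For the reduced problem of [5] with $m\ge\ell$, this replaces $m\ell^2+\ell^3$ by $m\ell+\ell\beta^2$, up to those logarithms. The same computation determines $\kappa_2(C_s)$ within an absolute constant factor.

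We review the problem, earlier work and the tools we need in §2. The central estimate is proved in §3. It says that no combination of the snapshots has leverage much larger than $\beta$, however the modes are chosen. In §4 we use it to compress the modes to $\widetilde O(\beta)$ coordinates, and we examine the limits of such compression. The solver is built in §5.

## 2. Preliminaries

### 2.1. The reconstruction problem

Let $Z=(z_1,\dots,z_\ell)$, $\Lambda=\operatorname{diag}(\lambda_j)$ and $W=\operatorname{diag}(w_k)$. Let $V=(\lambda_j^k)\in\mathbb C^{m\times\ell}$, with rows indexed by $0\le k<m$. The nodes $\lambda_j$ are arbitrary complex numbers and may repeat.

The matrix of (1.1) is $S=(WV)\odot Z$, with block rows $w_kZ\Lambda^k$. The right-hand side $\vec f$ has blocks $w_kf_k$. As in [5],

$$
C=S^*S=\sum_{k<m}w_k^2\,\Lambda^{*k}A\Lambda^k=A\circ B,\qquad A=Z^*Z,\quad B=V^*W^2V. \tag{2.1}
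$$

We assume throughout that $S$ has no zero column, so that the diagonal part $D$ of $C$ is positive definite. We put $C_s=D^{-1/2}CD^{-1/2}$, and use the subscript $s$ in the same way for other matrices. The symbols $B_h$, $C_h$, $D_h$ denote $B$, $C$, $D$ for $h$ snapshots with unit weights.

The identity is $\mathbb I$, the semidefinite order is $\preceq$, and unmarked norms are Euclidean or spectral. For a polynomial or a function in the Hardy space $H^2$, $\|g\|$ is the Euclidean norm of the Taylor coefficients.

### 2.2. Earlier work

The formula of [5] was extended to more general weighted problems in [4]. The eigenvalue bound for $A\circ B$ was recently extended to singular factors by Horn, Luo, Xu and Yang [8] and by Luo and Yang [14]. Those are lower bounds in terms of principal submatrices. Our spectral estimates are two-sided comparisons with a compressed problem.

Randomized methods for Khatri–Rao regression [1, 11] reduce (1.1) to an unstructured problem with at least $\ell$ rows. This can serve as a preconditioner in the manner of Rokhlin and Tygert [18], but a dense factorization of order $\ell$ remains.

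For $n=1$ and nodes on the unit circle, Wilber, Epperly and Barnett [24] give a superfast solver. For general $n$ and unit weights, $C$ has displacement rank at most $2\operatorname{rank}Z$. In DMD one has $\operatorname{rank}Z=\ell$, so displacement methods [16] do not help directly.

The closest result to our compression theorem is due to Jadbabaie, Olshevsky and Siami [10]. In our notation, they approximate $C$ spectrally using on average $O(\ell/m)$ weighted coordinates per snapshot. Their selection changes with time, which destroys the Vandermonde structure. We use the same projection for all snapshots, and this is what makes a fast solver possible. Leverage bounds for scalar exponential sums are studied in [6].

### 2.3. Tools

We use the Schur product theorem in the form that Hadamard multiplication by a positive semidefinite matrix preserves $\preceq$.

For $|a|<1$ put $\psi_a(z)=\sqrt{1-|a|^2}/(1-\bar az)$, so that $\|\psi_a\|=1$. The next result is the reproducing kernel thesis for Hankel operators. It is due to Bonsall [2] in the scalar case, and we quote Treil's vector-valued version.

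**Theorem 2.1** ([21, Theorem 1.1]). *Let $x_0,x_1,\dots$ be vectors in a Hilbert space with exponentially decaying norms. For $g=\sum g_lz^l\in H^2$ set $\Gamma(g)=\sum_{k\ge0}\|\sum_{l\ge0}g_lx_{k+l}\|^2$. If $\Gamma(\psi_a)\le\gamma$ for all $|a|<1$, then $\Gamma(g)\le4e\gamma\|g\|^2$ for all $g\in H^2$.*

**Theorem 2.2** (Tropp [23]).

*(a) Let $X_i\in\mathbb C^{m\times\ell}$ satisfy $\|\sum X_i^*X_i\|\le v$ and $\|\sum X_iX_i^*\|\le v$. For independent random signs $\sigma_i$,*
$$\Pr\Big\{\Big\|\sum\sigma_iX_i\Big\|\ge t\Big\}\le(m+\ell)e^{-t^2/(2v)}.$$

*(b) Let $Y_i$ be independent Hermitian matrices of order $\ell$ with $\mathbb EY_i=0$, $\|Y_i\|\le R$ and $\|\sum\mathbb EY_i^2\|\le v$. Then*
$$\Pr\Big\{\Big\|\sum Y_i\Big\|\ge t\Big\}\le2\ell\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

Operation counts refer to exact complex arithmetic with conjugation, real comparisons and square roots. Roots of unity and random integers are available at unit cost.

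**Lemma 2.3.** *A vector can be multiplied by $V$ or $V^*$ in $\widetilde O(m+\ell)$ operations, and by $S$ or $S^*$ in $\widetilde O(n(m+\ell))$. Multiplication by a Cauchy matrix $(1/(x_i+y_j))$, with nonzero denominators and dimensions at most $\ell$, costs $\widetilde O(\ell)$.*

*Proof.* These are standard consequences of fast polynomial arithmetic [16]. Multiplication by $V^*$ is multipoint evaluation. The entries of $Vc$ are Taylor coefficients of $\sum_jc_j/(1-\lambda_jz)$, and a Cauchy product is an evaluation of $\sum_jc_j/(z+y_j)$. Both sums are brought to a common denominator along a binary tree, which does not require distinct nodes. Finally, $S\alpha$ is a rearrangement of $WV\operatorname{diag}(\alpha)Z^T$. It takes $n$ products with $V$, and the adjoint map takes $n$ products with $V^*$. ∎

**Lemma 2.4** (power method). *Let $X\succeq0$ have order $\ell$. With probability at least $1-\delta$, a number in $[\|X\|/2,\|X\|]$ can be obtained from $O(\log(2\ell)\log(2/\delta))$ products with $X$.*

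*Proof.* Let $u$ be a unit leading eigenvector and $x$ a vector of random signs. Since $\mathbb E|u^*x|^2=1$ and $\mathbb E|u^*x|^4\le3$, the Paley–Zygmund inequality gives $|u^*x|^2\ge1/2$ with probability at least $1/12$. Let $k$ be the least power of two with $k\ge\log_2(2\ell)$. The number $(x^*X^kx/\ell)^{1/k}$ never exceeds $\|X\|$, and on that event it is at least $\|X\|/2$. Take the maximum over independent trials. ∎

## 3. Snapshot reconstruction: crowding, weights and leverage

### 3.1. The crowding constant

Put $d_h(\lambda)=\sum_{k<h}|\lambda|^{2k}$ and define

$$
\beta_h=\lambda_{\max}\big((B_h)_s\big)=\max_{\deg g<h,\ \|g\|=1}\ \sum_{j=1}^\ell\frac{|g(\lambda_j)|^2}{d_h(\lambda_j)}. \tag{3.1}
$$

This number does not depend on the modes.

**Lemma 3.1.** *We have $\max(1,\ell/h)\le\beta_h\le\ell$ and $C_h\preceq\beta_hD_h$. If $r\le h$, then $\beta_r\le\lceil h/r\rceil\beta_h$.*

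*Proof.* The matrix $(B_h)_s$ has unit diagonal and rank at most $h$, which gives the first claim. The second, contained in [5, Theorem 5.4], follows on multiplying $B_h\preceq\beta_h\operatorname{diag}(B_h)$ entrywise by $A$.

For the third, cover $[0,h)$ by $\lceil h/r\rceil$ subintervals $[t,t+r)$. Then $d_h(\lambda)\le\sum_t|\lambda|^{2t}d_r(\lambda)$, so
$$\frac{|g(\lambda)|^2}{d_r(\lambda)}\le\sum_t\frac{|\lambda^tg(\lambda)|^2}{d_h(\lambda)}.$$
For $\deg g<r$, sum over the nodes and apply (3.1) to each $z^tg$. ∎

The next proposition illustrates the size of $\beta_h$. It is not needed in later proofs.

**Proposition 3.2.** *Suppose that $e^{-K/h}\le|\lambda_j|\le e^{K/h}$ for all $j$, and that every closed arc of length $2\pi/h$ contains at most $p$ of the points $\lambda_j/|\lambda_j|$, counted with multiplicity. Then $\beta_h=O(p(K+1))$.*

*Proof.* First consider the nodes with $|\lambda_j|\le1$. Put $\rho=1-1/(2h)$ and $\mu_j=\rho\lambda_j$, so that $1/(2h)\le1-|\mu_j|\le(K+1)/h$.

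A box $\{1-t\le|z|<1,\ |\arg z-\vartheta|\le t\}$ that contains some $\mu_j$ has $t\ge1/(2h)$, and therefore contains at most $3pth$ of them. Its mass for the measure $\sum_j(1-|\mu_j|^2)\delta_{\mu_j}$ is at most $6p(K+1)t$. Carleson's embedding theorem [15] states that a bound $\gamma t$ on all such masses implies $\sum_j(1-|\mu_j|^2)|f(\mu_j)|^2=O(\gamma)\|f\|^2$ on $H^2$.

For $\deg g<h$, apply this to $f(z)=g(z/\rho)$. We have $\|f\|\le2\|g\|$ and $(1-|\mu_j|^2)d_h(\lambda_j)\ge1-|\mu_j|^{2h}\ge1-e^{-1}$, which bounds this part of (3.1). For the other nodes, replace $\lambda_j$ by $1/\bar\lambda_j$ and $g$ by $z^{h-1}\overline{g(1/\bar z)}$. The terms of (3.1) do not change. ∎

### 3.2. The time scale of the weights

A *window* is a set of $h$ consecutive integers in $[0,m)$. We call $h$ *admissible* if every $k\in[0,m)$ lies in a window $I$ with $\min_{i\in I}w_i\ge w_k/2$.

- For unit weights, $h=m$ is admissible.
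- For unimodal weights, including exponential forgetting, one may take the number of indices with $w_k\ge\frac12\max_iw_i$.
- For the indicator of a union of intervals, one may take the length of the shortest interval.
- For arbitrary weights, $h=1$ is admissible, and $\beta_1=\ell$.

From now on, $h$ is admissible and $\beta=\beta_h$.

**Lemma 3.3.** *In $O(m)$ operations one can find $a_0,\dots,a_{m-h}\ge0$ such that $u_k=\sum_{t:\,t\le k<t+h}a_t$ satisfies $w_k^2/4\le u_k\le2w_k^2$ for all $k$.*

*Proof.* Let $v_k=\max_{I\ni k}\min_{i\in I}w_i^2$, where $I$ ranges over windows. Then $w_k^2/4\le v_k\le w_k^2$. Every level set $\{v>y\}$ is a union of windows, so its maximal runs of consecutive integers have length at least $h$.

Integration over $y>0$ gives $v=\sum_Jb_J1_J$, where $J$ ranges over these runs and $b_J\ge0$. There are at most $m$ runs, because each is determined by a position at which $v$ attains its minimum on it.

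Cover $J$ by $\lfloor|J|/h\rfloor$ adjacent windows starting at its left end and one window ending at its right end. Each point is covered once or twice. Give each of these windows the coefficient $b_J$, and let $a_t$ be the total coefficient of $[t,t+h)$. Then $v\le u\le2v$.

Sliding minima and maxima compute $v$ in linear time. A scan for nearest smaller values finds the runs and the $b_J$. Each run changes $O(1)$ of the differences $a_t-a_{t-h}$, from which the $a_t$ are recovered by summation. ∎

### 3.3. Leverage estimates

For a matrix $E$ with $\ell$ columns and $M\succeq0$ of order $\ell$, define
$$
\phi(E,M)=\sup_X\ \{2\operatorname{Re}\operatorname{tr}(EX)-\operatorname{tr}(X^*MX)\}.
$$
If $M\succ0$, then $\phi(E,M)=\|EM^{-1/2}\|_F^2$. The same formula applies to the restricted matrices when $E$ and $M$ are supported on a set of coordinates where $M$ is definite.

Directly from the definition, $\phi$ is nonincreasing in $M$, and for $t>0$,

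$$
\begin{gathered}
\phi(E,tM)=\phi(E,M)/t,\qquad \phi(tE,tM)=t\,\phi(E,M),\\
\phi(EU,U^*MU)\le\phi(E,M),\qquad
\phi\Big(\sum E_i,\sum M_i\Big)\le\sum\phi(E_i,M_i).
\end{gathered} \tag{3.2}
$$

The matrix $Zg(\Lambda)$ is a linear combination of the blocks $Z\Lambda^k$, and $\phi(Zg(\Lambda),C)$ is its leverage relative to $S$. We bound it uniformly in $Z$, starting with infinitely many snapshots.

#### 3.3.1. Infinite horizon

**Lemma 3.4.** *Let $\Theta=\operatorname{diag}(\mu_j)$ with all $|\mu_j|<1$, and suppose that*
$$\sum_j(1-|\mu_j|^2)|f(\mu_j)|^2\le\gamma\|f\|^2\qquad(f\in H^2). \tag{3.3}$$
*For any $Z$, put $P=\sum_{k\ge0}\Theta^{*k}Z^*Z\Theta^k$. Then $\phi(Zf(\Theta),P)\le4e\gamma\|f\|^2$ for all $f\in H^2$.*

*Proof.* We may assume $P\succ0$. Otherwise, append the rows $t\mathbb I$ to $Z$ and let $t\to0$ for each fixed $X$ in the definition of $\phi$.

Set $T=P^{1/2}\Theta P^{-1/2}$ and $\Xi=ZP^{-1/2}$. Since $P-\Theta^*P\Theta=Z^*Z$,
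$$\Xi^*\Xi=\mathbb I-T^*T,\qquad \phi(Zf(\Theta),P)=\|\Xi f(T)\|_F^2 .$$
In particular, $T$ is a contraction with eigenvalues $\mu_j$.

Let $b_a(z)=(z-a)/(1-\bar az)$. The identity
$$(\mathbb I-\bar aT)^*(\mathbb I-\bar aT)-(T-a\mathbb I)^*(T-a\mathbb I)=(1-|a|^2)(\mathbb I-T^*T)$$
gives $\psi_a(T)^*\Xi^*\Xi\,\psi_a(T)=\mathbb I-b_a(T)^*b_a(T)$. The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. Hence
$$
\|\Xi\psi_a(T)\|_F^2\le\sum_j\big(1-|b_a(\mu_j)|^2\big)=\sum_j(1-|\mu_j|^2)|\psi_a(\mu_j)|^2\le\gamma. \tag{3.4}
$$

Now let $\Xi_*=(\mathbb I-TT^*)^{1/2}$. The series $\sum_kT^k\Xi_*^2T^{*k}$ telescopes to $\mathbb I$, so
$$\|\Xi f(T)\|_F^2=\sum_{k\ge0}\|\Xi f(T)T^k\Xi_*\|_F^2 .$$
This is the form $\Gamma(f)$ of Theorem 2.1 for $x_k=\Xi T^k\Xi_*$, in the Frobenius inner product. Its hypothesis is (3.4). ∎

The passage from a contraction to a Hankel operator is a known device. It underlies Treil's embedding theorems [20], and the work of Jacob and Partington [9] and Harper [7] on the Weiss conjecture is closely related. Its use here rests on (3.4), which removes all dependence on the modes.

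#### 3.3.2. Finite horizon and arbitrary nodes

We damp the snapshots exponentially and treat rapidly growing modes separately.

**Lemma 3.5.** *Let $r,s\ge1$ be integers, $U=\Lambda^r$, and*
$$M_0=2\sum_{i<s}8^{-i}U^{*i}C_rU^i+4\beta_r2^{-s}\big(D_r+U^{*2s}D_rU^{2s}\big).$$
*If $\deg g<r$, then $\phi(Zg(\Lambda),M_0)\le c_0\beta_r\|g\|^2$, where $c_0=1000$.*

*Proof.* Let $\mathcal J=\{j:|\lambda_j|^{2r}\le2\}$. Let $\Pi$ be the coordinate projection onto $\mathcal J$, and $\Pi'=\mathbb I-\Pi$. Put $\rho=8^{-1/(2r)}$ and $\mu_j=\rho\lambda_j$, so that $|\mu_j|^{2r}\le1/4$ on $\mathcal J$.

*Nodes in $\mathcal J$.* Write $f\in H^2$ as $\sum_iz^{ri}p_i(z)$ with $\deg p_i<r$. For $j\in\mathcal J$,
$$|f(\mu_j)|^2\le\tfrac43\sum_i|p_i(\rho\lambda_j)|^2,\qquad (1-|\mu_j|^2)\,d_r(\lambda_j)\le8(1-|\mu_j|^2)\,d_r(\mu_j)\le8 .$$
By (3.1), applied to each $p_i(\rho z)$, these nodes satisfy (3.3) with $\gamma=\frac{32}3\beta_r$. Apply Lemma 3.4 to $f(z)=g(z/\rho)$, for which $\|f\|^2\le8\|g\|^2$. This gives
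$$
\phi(Zg(\Lambda)\Pi,P)\le928\,\beta_r\|g\|^2, \tag{3.5}
$$
where
$$
P=\sum_{k\ge0}\rho^{2k}\,\Pi\Lambda^{*k}A\Lambda^k\Pi\ \preceq\ \sum_{i\ge0}8^{-i}\,\Pi U^{*i}C_rU^i\Pi . \tag{3.6}
$$

*Nodes outside $\mathcal J$.* For the diagonal matrix $Q=2^{-s}U^{*2s}D_rU^{2s}$,
$$
\phi(Zg(\Lambda)\Pi',Q)\le\sum_{j\notin\mathcal J}\frac{2^s\,|g(\lambda_j)|^2}{|\lambda_j|^{4rs}\,d_r(\lambda_j)}\le\beta_r\|g\|^2. \tag{3.7}
$$

*Comparison with $M_0$.* By Lemma 3.1, the terms with $i\ge s$ in (3.6) sum to at most $\beta_r\sum_{i\ge s}4^{-i}D_r\preceq\beta_r2^{-s}D_r$.

For $i<s$ we use $\Pi X\Pi\preceq2X+2\Pi'X\Pi'$, which holds for every $X\succeq0$. Outside $\mathcal J$ we have $|\lambda_j|^{2ri}\le|\lambda_j|^{2rs}\le2^{-s}|\lambda_j|^{4rs}$, so $\Pi'U^{*i}C_rU^i\Pi'\preceq\beta_rQ$. Altogether,
$$P\preceq2\sum_{i<s}8^{-i}U^{*i}C_rU^i+\tfrac{16}7\beta_rQ+\beta_r2^{-s}D_r .$$
Since $\beta_r\ge1$, this gives $P+Q\preceq M_0$. Add (3.5) and (3.7) using (3.2). ∎

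**Lemma 3.6.** *There is an absolute constant $c_1$ such that, for $0<\varepsilon\le1$ and $\deg g<h$,*
$$\phi(Zg(\Lambda),C_h+\varepsilon D_h)\le c_1\beta\log(2\beta/\varepsilon)\,\|g\|^2 .$$

*Proof.* Both sides are continuous in the nodes, so we may assume that no node is zero. Let $s=\lceil2\log_2(\beta/\varepsilon)\rceil+10$. Then $s=O(\log(2\beta/\varepsilon))$, and $s\le2^{s/2}$ implies
$$32\,s\,2^{-s}\beta\le\varepsilon. \tag{3.8}$$

Suppose first that $h<6s$. The Cauchy–Schwarz inequality gives $g(\Lambda)^*Ag(\Lambda)\preceq\|g\|^2C_h$. Hence the left side is at most $\ell\|g\|^2\le h\beta\|g\|^2\le6s\beta\|g\|^2$.

Now let $h\ge6s$ and $r=\lfloor h/(6s)\rfloor$. Then $h<12sr$, so $\beta_r\le12s\beta$ by Lemma 3.1.

Consider a polynomial $g$ containing only powers $k<h/2$. Write $g=\sum_{0\le t<h/(2r)}z^{rt}g_t$ with $\deg g_t<r$. Lemma 3.5 and (3.2) give
$$\phi\Big(Zg(\Lambda),\sum_tU^{*t}M_0U^t\Big)\le c_0\beta_r\|g\|^2 .$$
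For $i\le2s$ we have $r(t+i+1)\le h/2+3sr\le h$. Thus, for fixed $i$, the intervals $[r(t+i),r(t+i+1))$ are disjoint and lie in $[0,h)$. With (3.8), this yields
$$\sum_tU^{*t}M_0U^t\preceq\tfrac{16}7C_h+8\beta_r2^{-s}D_h\preceq3(C_h+\varepsilon D_h).$$
Therefore $\phi(Zg(\Lambda),C_h+\varepsilon D_h)\le36c_0s\beta\|g\|^2$.

If $g$ contains only powers $k\ge h/2$, reverse time:
$$\Lambda\to\Lambda^{-1},\qquad Z\to Z\Lambda^{h-1},\qquad g(z)\to z^{h-1}g(1/z).$$
This preserves $Zg(\Lambda)$, $C_h$, $D_h$, $\beta_h$ and $\|g\|$, and reduces to the previous case. Splitting a general $g$ into its two halves costs a factor of two. ∎

#### 3.3.3. The weighted case

**Theorem 3.7.** *Let $0<\varepsilon\le1$ and $\tau=8c_1\beta\log(2\beta/\varepsilon)$, where we take $c_1\ge1$. For every $y\in\mathbb C^m$, the polynomial $g(z)=\sum_ky_kw_kz^k$ satisfies*
$$\big\|Zg(\Lambda)(C+\varepsilon D)^{-1/2}\big\|_F^2\le\tau\|y\|^2 .$$

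*Proof.* Take $a_t$ and $u_k$ from Lemma 3.3. For $a_t>0$ let $g_t(z)=\sum_{k=t}^{t+h-1}(y_kw_k/u_k)z^{k-t}$. Since $u_k=0$ only if $w_k=0$,
$$g=\sum_ta_tz^tg_t,\qquad \sum_ta_t\|g_t\|^2=\sum_{k:\,u_k>0}\frac{|y_k|^2w_k^2}{u_k}\le4\|y\|^2 .$$
Also, $u_k\le2w_k^2$ gives $\sum_ta_t\Lambda^{*t}(C_h+\varepsilon D_h)\Lambda^t\preceq2(C+\varepsilon D)$. Apply Lemma 3.6 to each $g_t$ and sum using (3.2). ∎

**Remark 3.8.** Suppose the weights are equal to one, $h=m$ and $C\succ0$. The largest leverage $\phi(Zg(\Lambda),C)$ over unit $g$ of degree less than $m$ is $\|V(\bar A\circ C^{-1})V^*\|$. The Hadamard product inequality used in [5, Theorem 5.4] bounds it by $\beta\|C_s^{-1}\|$. Theorem 3.7 with $\varepsilon=\lambda_{\min}(C_s)$ gives $O(\beta\log(2\beta\|C_s^{-1}\|))$. For $Z=\mathbb I$ the leverage equals $\beta$.

## 4. Compression of the modes

A *Fourier sketch* with $q$ rows is a matrix $\Omega=q^{-1/2}\mathcal R\mathcal F\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Here the $\sigma_i$ are independent random signs, $\mathcal F$ is the discrete Fourier matrix with entries of modulus one, and $\mathcal R$ selects $q$ rows independently and uniformly.

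The proof below follows the two-step analysis of such sketches in [22]. That analysis gives order $\ell$ rows, up to logarithms. Theorem 3.7 replaces $\ell$ by $\beta$.

**Theorem 4.1.** *Let $0<\varepsilon\le1$, $0<\eta,\delta<1$, and let $\Omega$ be a Fourier sketch with*
$$q\ge c_2\,\eta^{-2}\,\beta\,\log(2\beta/\varepsilon)\,\log^2\!\big((n+m+\ell)/\delta\big), \tag{4.1}$$
*where $c_2$ is an absolute constant. Let $\widetilde C=(Z^*\Omega^*\Omega Z)\circ B$, with diagonal part $\widetilde D$. With probability at least $1-\delta$,*
$$-\tfrac\eta3(C+\varepsilon D)\preceq\widetilde C-C\preceq\tfrac\eta3(C+\varepsilon D), \tag{4.2}$$
*and consequently*
$$(1-\eta)(C+\varepsilon D)\preceq\widetilde C+\varepsilon\widetilde D\preceq(1+\eta)(C+\varepsilon D). \tag{4.3}$$

*Proof.* Put $M=C+\varepsilon D$. Let $z^{(i)}$ be the $i$th row of $Z$, and $X_i=WV\operatorname{diag}(z^{(i)})M^{-1/2}$. Then
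$$E_0:=\sum_iX_i^*X_i=M^{-1/2}CM^{-1/2}\preceq\mathbb I .$$
With $y$ and $g$ as in Theorem 3.7, $y^TX_i=z^{(i)}g(\Lambda)M^{-1/2}$. That theorem therefore says that $\sum_iX_iX_i^*\preceq\tau\mathbb I$.

Let $\widehat X_p=\sum_i\mathcal F_{pi}\sigma_iX_i$. By Theorem 2.2(a) and a union bound, with probability at least $1-\delta/2$,
$$\max_p\|\widehat X_p\|^2\le R:=2\tau\log\big(2n(m+\ell)/\delta\big).$$

Fix such signs. Since $\mathcal F^*\mathcal F=n\mathbb I$, the average of $\widehat X_p^*\widehat X_p$ over $p$ is $E_0$. The matrix $M^{-1/2}\widetilde CM^{-1/2}$ is the mean of $q$ independent uniform samples from these $n$ matrices. Each centered sample has norm at most $R$ and second moment at most $RE_0\preceq R\mathbb I$. By Theorem 2.2(b), the mean differs from $E_0$ by more than $\eta/3$ with probability at most $2\ell\exp(-q\eta^2/(27R))$. Under (4.1) this is at most $\delta/2$, which proves (4.2).

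Taking diagonals in (4.2) gives $\pm\varepsilon(\widetilde D-D)\preceq\frac{2\eta}3\varepsilon D\preceq\frac{2\eta}3M$. Adding this to (4.2) gives (4.3). ∎

**Corollary 4.2.** *If $0<\varepsilon\le\lambda_{\min}(C_s)$, then on the event (4.2) we have $(1-\eta)C\preceq\widetilde C\preceq(1+\eta)C$. The ordered eigenvalues then satisfy*
$$\frac{1-\eta}{1+\eta}\,\lambda_i(C_s)\le\lambda_i(\widetilde C_s)\le\frac{1+\eta}{1-\eta}\,\lambda_i(C_s),\qquad i=1,\dots,\ell .$$

*Proof.* The first claim follows from $C+\varepsilon D\preceq2C$. Its diagonal part is $(1-\eta)D\preceq\widetilde D\preceq(1+\eta)D$. Apply the min–max principle to the pencils $(C,D)$ and $(\widetilde C,\widetilde D)$. ∎

### 4.1. Limits of compression

For unit weights, the factor $\beta$ in (4.1) is necessary for every set of nodes. The argument is in the spirit of Khare's rank-dependent lower bound for Schur products [13].

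**Proposition 4.3.** *Let the weights be equal to one, $h=m$ and $Z=\mathbb I$. If $Y\in\mathbb C^{q\times\ell}$ satisfies $\frac12C\preceq(Y^*Y)\circ B\preceq\frac32C$, then $q\ge\beta/3$.*

*Proof.* After scaling, $\frac12\mathbb I\preceq(Y^*Y)\circ B_s\preceq\frac32\mathbb I$. In particular, the columns of $Y$ satisfy $\|y_j\|^2\ge1/2$.

Let $u$ be a unit leading eigenvector of $B_s$, let $y^{(i)}$ be the rows of $Y$, and put $x^{(i)}_j=u_j\overline{Y_{ij}}/\|y_j\|^2$. Then $u=\sum_i\operatorname{diag}(y^{(i)})x^{(i)}$ and $\sum_i\|x^{(i)}\|^2\le2$. Hence
$$\beta=\|B_s^{1/2}u\|^2\le q\sum_i\|B_s^{1/2}\operatorname{diag}(y^{(i)})x^{(i)}\|^2\le q\sum_ix^{(i)*}\big((Y^*Y)\circ B_s\big)x^{(i)}\le3q .\qquad∎$$

The solution formula and the condition number bound of [5] hold for general Khatri–Rao products. Corollary 4.2 does not.

**Example 4.4.** Let $\ell=2d$ and $Z=(\mathbb I_d\ \ \mathbb I_d)$, and replace $WV$ by
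$$T=\begin{pmatrix}\mathbb I_d&\mathbb I_d\\0&d^{-1/2}\mathbf e^T\end{pmatrix},\qquad\mathbf e=(1,\dots,1)^T .$$
Then $\lambda_{\max}(B_s)\le3$. After a permutation, $C$ is a direct sum of blocks $\left(\begin{smallmatrix}1&1\\1&1+1/d\end{smallmatrix}\right)$, so $\kappa_2(C_s)\le8d$.

If $\Omega$ has fewer than $d$ rows, choose $x\ne0$ in its kernel and put $\alpha=(-x;x)$. Then $\Omega Z\operatorname{diag}(\alpha)T^T=(0,\ d^{-1/2}\Omega x)=0$, so $\widetilde C$ is singular. Thus $\ell/2$ rows are needed here.

## 5. A fast solver

### 5.1. Reduction to a small unweighted problem

Compressing $Z$ alone does not give low displacement rank when the weights vary. We therefore absorb the weights into a second factor and compress that too.

With $a_t$ from Lemma 3.3, let $Z'=(\sqrt{a_t}\,\lambda_j^t)_{t,j}$ and $A'=Z'^*Z'$. Then $A'\circ B_h=V^*\operatorname{diag}(u)V$, so
$$\tfrac14C\preceq C':=A\circ A'\circ B_h\preceq2C . \tag{5.1}$$
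In particular, $Z'$ has no zero column. Form
$$Y_1=\Omega_1Z,\qquad Y_2=\Omega_2Z',\qquad Y=\Omega_3(Y_1\odot Y_2). \tag{5.2}$$
The $\Omega_i$ are independent Fourier sketches. Each has the size prescribed by (4.1) for $\eta=1/5$, for $h$ unit weights, and for the row dimension of the matrix it multiplies. Finally, for $1-1/(4h)\le\rho\le1$, define
$$H=\sum_{k<h}\rho^{2k}\Lambda^{*k}Y^*Y\Lambda^k . \tag{5.3}$$

**Lemma 5.1.** *With probability at least $1-3\delta$, for all such $\rho$,*
$$\tfrac1{16}C-2\varepsilon D\preceq H\preceq4(C+\varepsilon D). \tag{5.4}$$
*The matrix $Y$ has $\widetilde O(\beta)$ rows and is computed in $\widetilde O(n\ell+\beta(m+\ell)+\ell\beta^2)$ operations. Here $\widetilde O$ includes powers of $\log(2/\varepsilon)$ and $\log(2/\delta)$.*

*Proof.* Put $\widehat B=B_h+\varepsilon\operatorname{diag}(B_h)$ and $A_i=Y_i^*Y_i$. Write $X\sim X'$ for $\frac45X'\preceq X\preceq\frac65X'$. Three applications of (4.3) give
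$$A_1\circ\widehat B\sim A\circ\widehat B,\qquad A_2\circ\widehat B\sim A'\circ\widehat B,\qquad(Y^*Y)\circ\widehat B\sim A_1\circ A_2\circ\widehat B .$$
The first two ensure that $Y_1\odot Y_2$ has no zero column, as the third application requires.

Multiply the first relation entrywise by $A_2$ and the second by $A$, and chain all three. Let $C''=(Y^*Y)\circ B_h$, and let $D'$, $D''$ be the diagonal parts of $C'$, $C''$. We obtain
$$\tfrac12(C'+\varepsilon D')\preceq C''+\varepsilon D''\preceq2(C'+\varepsilon D').$$
Taking diagonals and using (5.1) gives $D''\preceq4D$. Hence $\frac18C-4\varepsilon D\preceq C''\preceq4(C+\varepsilon D)$. Since $\frac12\le\rho^{2k}\le1$ for $k<h$, we have $\frac12C''\preceq H\preceq C''$, and (5.4) follows.

The matrices $Y_1$ and $Y$ are computed by fast Fourier transforms of $\ell$ columns, of lengths $n$ and $\widetilde O(\beta^2)$ respectively. Each row of $Y_2$ consists of the values at the nodes of a known polynomial of degree less than $m$. It costs $\widetilde O(m+\ell)$, and $Z'$ is never formed. ∎

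### 5.2. Inversion of the preconditioner

The parameter $\rho$ serves to make $H$ a Cauchy-like matrix. Each pair $(i,j)$ has $\rho^2\bar\lambda_i\lambda_j=1$ for at most one $\rho>0$. A random choice among $\lceil\ell^2/\delta\rceil$ equally spaced values avoids all these with probability at least $1-\delta$.

The following is the known divide and conquer inversion of Cauchy-like matrices [3, 16, 17]. We give the argument to make clear that repeated nodes are allowed.

**Lemma 5.2.** *Suppose $Y$ has $q$ rows and $\rho^2\bar\lambda_i\lambda_j\ne1$ for all $i,j$. In $\widetilde O(\ell q^2)$ operations one can either detect that $H$ is singular, or obtain representations that apply $H$ and $H^{-1}$ to a vector in $\widetilde O(\ell q)$ operations.*

*Proof.* Let $y_j$ be the columns of $Y$, and note that $\mu_j=\rho\lambda_j\ne1$. Put
$$\zeta_j=\frac{1+\mu_j}{1-\mu_j},\qquad G(:,j)=\frac{\sqrt2}{1-\mu_j}\begin{pmatrix}y_j\\\mu_j^hy_j\end{pmatrix},\qquad\Sigma=\mathbb I_q\oplus(-\mathbb I_q),\qquad\Delta=\operatorname{diag}(\zeta_j).$$
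Then
$$\bar\zeta_i+\zeta_j=\frac{2(1-\bar\mu_i\mu_j)}{(1-\bar\mu_i)(1-\mu_j)}\ne0 .$$
Summing the geometric series in (5.3) gives $\Delta^*H+H\Delta=G^*\Sigma G$. If $H$ is nonsingular and $K=GH^{-1}$, then also $\Delta H^{-1}+H^{-1}\Delta^*=K^*\Sigma K$. So $H$, its blocks, and $H^{-1}$ are sums of $2q$ diagonally scaled Cauchy matrices. By Lemma 2.3, it remains only to compute $K$.

Partition $H$ into nearly equal blocks, and $G=(G_1,G_2)$ and $\Delta=\Delta_1\oplus\Delta_2$ accordingly. Compute $K_1=G_1H_{11}^{-1}$ recursively. Multiply the equation for $H$ on the right by $\binom{-H_{11}^{-1}H_{12}}{\mathbb I}$ and on the left by the adjoint of this matrix. The Schur complement $H'=H_{22}-H_{21}H_{11}^{-1}H_{12}$ is then seen to satisfy
$$\Delta_2^*H'+H'\Delta_2=G'^*\Sigma G',\qquad G'=G_2-K_1H_{12}.$$
Compute $K_2=G'H'^{-1}$ recursively. The block inverse formula gives
$$K=\big(K_1-K_2H_{21}H_{11}^{-1},\ K_2\big).$$

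Apart from the two recursive calls, this takes $O(q^2)$ Cauchy products, so the total is $\widetilde O(\ell q^2)$. The scalars at the bottom of the recursion are the pivots of Gaussian elimination on $H\succeq0$. A zero pivot occurs exactly when $H$ is singular. ∎

### 5.3. The algorithm

Neither $\beta$ nor the condition number has to be known in advance.

> **Algorithm 1.** Solution of (1.1) by compression and preconditioning.
>
> *Input:* $Z$, $\Lambda$, the snapshots, the weights, an admissible $h$, and $\xi,\delta\in(0,1/2)$.
>
> 1. Compute $D$ and the $a_t$. By Lemma 2.4, find a number in $[\beta,2\beta]$ and use it in (4.1).
> 2. For $\nu=0,1,2,\dots$, with $\varepsilon=2^{-2^\nu}$:
>    - (a) Compute $Y$ by (5.2) and choose $\rho$ as in §5.2.
>    - (b) Apply Lemma 5.2. If $H$ is singular, pass to the next $\nu$.
>    - (c) Estimate $\|D^{1/2}H^{-1}D^{1/2}\|$ by Lemma 2.4. If the estimate $\theta$ is at most $1/(16\varepsilon)$, leave the loop.
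> 3. Start from $\alpha=0$ and repeat $\lceil160\log(1/\xi)\rceil$ times: $\ \alpha\leftarrow\alpha+\frac1{20}H^{-1}S^*(\vec f-S\alpha)$.
> 4. Obtain an estimate $\theta'$ of $\|D^{-1/2}HD^{-1/2}\|$ by Lemma 2.4. Return $\alpha$ and $\widehat\kappa=\theta\theta'$.

**Theorem 5.3.** *Suppose that $S$ has full column rank. Let $\alpha_\star$ be the solution of (1.1), let $\kappa=\kappa_2(C_s)$, and let $\beta=\beta_h$ for an admissible $h$. With probability at least $1-\delta$, Algorithm 1 stops after*
$$O\Big(\big[(n+\beta)(m+\ell)+\ell\beta^2\big]\,\log^{c}\frac{(n+m+\ell)\,\kappa}{\xi\,\delta}\Big) \tag{5.5}$$
*operations of exact arithmetic, where $c$ is an absolute constant, and*
$$\tfrac1{20}C\preceq H\preceq8C,\qquad\|S(\alpha-\alpha_\star)\|\le\xi\,\|S\alpha_\star\|,\qquad\frac\kappa{640}\le\widehat\kappa\le160\,\kappa .$$

*Proof.* Allow failure probability $\delta/4$ in each of steps 1 and 4. In round $\nu$, allow $2^{-\nu}\delta/20$ for each of the three sketches, the choice of $\rho$, and the norm estimate. These probabilities sum to at most $\delta$. Assume that none of these steps fails.

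*Termination.* Suppose $\varepsilon\le\lambda_{\min}(C_s)/300$. Then (5.4) gives $H\succeq(300/16-2)\varepsilon D\succeq16\varepsilon D$, so the test in 2(c) is passed. Since $\lambda_{\min}(C_s)\ge1/\kappa$ and $\varepsilon$ is squared in each round, every round has $\varepsilon\ge(300\kappa)^{-2}$. There are $O(\log\log(300\kappa))$ rounds.

*The preconditioner.* When the test is passed, $\|D^{1/2}H^{-1}D^{1/2}\|\le2\theta\le1/(8\varepsilon)$. This means $\varepsilon D\preceq H/8$. Substituting in (5.4) gives
$$H\preceq4C+\tfrac12H,\qquad C\preceq16H+32\varepsilon D\preceq20H .$$
Hence $C/20\preceq H\preceq8C$.

*The solution.* Step 3 multiplies the error $\alpha-\alpha_\star$ by $\mathbb I-\frac1{20}H^{-1}C$. This matrix is self-adjoint in the inner product defined by $C$, with eigenvalues in $[0,1-1/160]$. The corresponding norm is $x\mapsto\|Sx\|$, so the error bound follows.

*The condition estimate.* The condition number of $D^{-1/2}HD^{-1/2}$ lies in $[\kappa/160,160\kappa]$. The product $\theta\theta'$ lies between one quarter of this condition number and the number itself.

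*Cost.* The entry $D_{jj}$ is $\|z_j\|^2$ times the value of $\sum_kw_k^2x^k$ at $x=|\lambda_j|^2$. By Lemmas 2.3, 2.4 and 3.3, step 1 costs $\widetilde O(n\ell+m)$. Lemmas 5.1 and 5.2 bound each round of step 2, and also step 4. Each iteration of step 3 costs $\widetilde O(n(m+\ell)+\ell\beta)$. These bounds add up to (5.5). ∎

**Remark 5.4.** In the DMD setting $\ell\le\min(m,n)$, the bound (5.5) is $\widetilde O(nm+\ell\beta^2)$. The first term is the size of the data.

The second term has a simple meaning. Take unit weights and let each $m$th root of unity occur $\beta$ times as a node. Then $C$ is block diagonal, with $\ell/\beta$ arbitrary positive definite blocks of order $\beta$, and classical elimination on these blocks costs order $\ell\beta^2$. This is not a lower bound, since fast matrix multiplication could be used on the blocks.

## 6. Concluding remarks

The Vandermonde factor limits how much of the matrix of modes can influence the normal equations. Up to logarithms, $\beta$ random coordinates suffice to reproduce them spectrally, and for unit weights fewer do not suffice in general. This replaces the cubic term in the cost of computing weighted DMD amplitudes by $\ell\beta^2$. There is no gain in that term when a fixed fraction of the Ritz values coincide, or when the weights admit only $h=1$.

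The operation counts assume exact arithmetic, and the constants have not been optimized. We make no claim of backward stability for Algorithm 1, whose polynomial kernels would need numerically reliable replacements in software. Theorems 3.7 and 4.1 do not depend on those kernels and can be combined with other solvers for the compressed problem.
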